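# Learning prime irredundant programs from interpretation transition in time $O(2.205^n)$

Claude

*Autonomous unpublished manuscript*

**Abstract** Inoue, Ribeiro and Sakama showed that a normal logic program reproducing all $2^n$ transitions of a deterministic system on $n$ atoms can be learned in time $O(4^n)$. Their output may contain superfluous literals and rules. We give a deterministic batch algorithm that learns a ground program with neither, in time $O(2.205^n)$. This is $O(|E|^{1.141})$ for a complete set $E$ of transitions. For an arbitrary deterministic set $E$ we obtain time $n^{O(1)}|E|^{1.164}$, provided that rules may not fire on unobserved states, as in their algorithm. Without this proviso, time $n^{O(1)}|E|^{2-\varepsilon}$ would refute the Orthogonal Vectors conjecture. We also prove that deriving such a program by resolution can require $|E|^{1.05-o(1)}$ steps, and $|E|^{10/9-o(1)}$ steps by naïve resolution.

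**Keywords** dynamical systems · Boolean networks · learning from interpretation transition · prime implicants · irredundant covers · Inductive Logic Programming

## 1 Introduction

A normal logic program $P$ describes a dynamical system, whose states are interpretations and whose update is the immediate consequence operator $T_P$. *Learning from interpretation transition* (LFIT), introduced by Inoue, Ribeiro and Sakama [13], is the inverse problem. The learner receives a set $E$ of observed transitions $(I,J)$ over $n$ atoms and must find a program $P$ with $T_P(I)=J$ for all of them.

A program that merely lists the observations is easy to write down, so the cost of learning lies in simplification. The algorithm **LF1T** of [13] simplifies by subsumption and ground resolution. It is complete and sound, and on the complete set of $2^n$ transitions it takes time $O(4^n)=O(|E|^2)$ [13, Theorems 2 and 3]. It need not delete every unnecessary literal or rule. Later LFIT algorithms return *prime* rules, which have no unnecessary literal. They either list all prime rules [18, 20], of which there can be $\Omega(3^n/n)$ [6], or compare each rule with all negative examples [19], which is again quadratic.

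We improve the running time and the output together. Our programs consist of prime rules and are *irredundant*, meaning that no rule can be deleted. They are found deterministically

- in time $O(2.205^n)$, which is $O(|E|^{1.141})$ when $E$ is complete;
- in time $n^{O(1)}|E|^{1.164}$ for any $E$, under the convention of LF1T that no rule fires on an unobserved state.

As far as we know, both bounds are also new for computing a prime irredundant DNF, from a truth table and from a list of true points respectively. Like Theorem 3 of [13], they concern ground programs, deterministic transitions and an empty initial program. Unlike LF1T, our algorithm reads all of $E$ before it starts.

The proof reduces learning to $n^{O(1)}$ batches of queries about subcubes, and then answers each batch by letting its queries share tables. The reduction needs care, because deleting one redundant rule can make another one necessary.

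Section 2 defines prime irredundant programs, and Section 3 restates the task in terms of subcubes. Section 4 gives the algorithm and proves its correctness and complexity. Section 5 proves two limits on further improvement. Section 6 compares the results with earlier work and credits the techniques, and Section 7 concludes.

## 2 Prime and Irredundant Programs

Let $\mathcal B$ be a set of $n$ ground atoms. A *rule* has the form
$$A\leftarrow L_1\wedge\dots\wedge L_m,$$
where the *head* $A$ is an atom and the *body* consists of literals on distinct atoms. A *normal logic program* (NLP) is a set of rules. For a *state* $I\subseteq\mathcal B$, the set $T_P(I)$ consists of the heads of those rules of $P$ whose bodies are true in $I$.

Throughout, $E$ is a nonempty set of pairs of states, and it is *deterministic*: no state occurs twice as a first component. We call $E$ *complete* if $|E|=2^n$. Following [13], a program $P$ is *complete for* $E$ if $T_P(I)=J$ for all $(I,J)\in E$. It is *sound for* $E$ if $T_P(I)\ne J'$ whenever $(I,J)\in E$ and $J'\neq J$.

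For an atom $A$, put
$$X_A=\{I\mid (I,J)\in E,\ A\in J\}.$$
Let $U_A$ be the set of states on which a rule with head $A$ is allowed to fire. There are two natural choices.

- In the *closed reading*, $U_A=X_A$.
- In the *open reading*, $U_A$ consists of $X_A$ and all states that are not first components in $E$.

LF1T follows the closed reading: it starts with one rule for each state of $X_A$, and its simplifications preserve $T_P$. The algorithms of [18–20] follow the open reading. The readings coincide when $E$ is complete.

**Definition 1** A rule with head $A$ is *admissible* if its body is true only in states of $U_A$. It is *prime* if it is admissible and ceases to be so when any body literal is deleted. A *prime program* for $E$ is a set of prime rules that is complete for $E$. It is *irredundant* if no proper subset of it is complete for $E$.

We recall the simplifications of [13]. Let $R_1,R_2$ have the same head, and regard their bodies $b_1,b_2$ as sets of literals. Then $R_2$ *subsumes* $R_1$ if $b_2\subseteq b_1$. If $l\in b_1$, $\bar l\in b_2$ and $b_2\setminus\{\bar l\}\subseteq b_1\setminus\{l\}$, then *ground resolution* deletes $l$ from $R_1$. The step is a *naïve resolution* if the last inclusion is an equality.

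**Proposition 1** *Neither subsumption nor ground resolution applies to two distinct rules of a prime program.*

*Proof* If $R_2$ subsumes $R_1\neq R_2$, then a literal can be deleted from $R_1$ without losing admissibility. A ground resolvent fires only where $R_1$ or $R_2$ fires, so it is admissible too. In both cases $R_1$ is not prime. □

*Example 1* The converse fails. No simplification of LF1T applies to
$$A\leftarrow A_1\wedge A_2,\qquad A\leftarrow\neg A_2\wedge A_3,\qquad A\leftarrow A_1\wedge A_3\wedge A_4 .$$
Yet for the transitions of this program, the third rule is neither prime nor needed.

## 3 Representing Rules as Subcubes

We identify states with points of $\{0,1\}^n$. A body becomes a *cube* $c\in\{0,1,*\}^n$, where $*$ marks an absent atom. We identify $c$ with the set of points that satisfy the body. Its *dimension* is its number of stars.

The heads can be treated separately. For each one we are given sets $X\subseteq U\subseteq\{0,1\}^n$, and we want an inclusion-minimal cover of $X$ by maximal cubes of $U$. We will use two operations on a set $Q$ of cubes.

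- **Test**$(U,Q)$ decides for every $c\in Q$ whether $c\subseteq U$.
- **Sum**$(U,Q,w)$ assumes that all cubes of $Q$ lie in $U$ and carry integer weights $w(c)$ of $O(n)$ bits. It returns $\sum_{c\in Q,\,c\ni x}w(c)$ for every $x\in U$.

With all weights 1, Sum counts the cubes through each point, and in particular finds $\bigcup Q$.

We work on a RAM with words of $O(n)$ bits, in line with the bit vectors of [13]. Dictionaries are implemented by sorting or by tries. We write $\log$ for the binary logarithm and $H$ for the binary entropy function. Fix
$$\delta=0.1403 .$$
Then $H(\delta)>0.5850>\log(3/2)$. The standard bound $\binom Na\ge 2^{NH(a/N)}/(N+1)$ therefore gives
$$\binom Na\ \ge\ \frac{(3/2)^N}{N+1}\qquad\text{for }\delta N\le a\le N/2. \tag{1}$$

We use the following form of the greedy covering bound [8] three times.

**Lemma 1** *Let $Y\ne\emptyset$ be finite, and let $(Y_j)$ be a finite family of subsets with costs $\gamma_j\ge0$. Suppose that each element lies in $Y_j$ for at least $\lambda>0$ indices $j$. Until $Y$ is covered, select a set that covers a new element and has the least cost per new element. The selected sets have total cost at most $(1+\ln|Y|)\sum_j\gamma_j/\lambda$.*

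*Proof* Suppose that $u$ elements are uncovered and $u_j$ of them lie in $Y_j$. Since $\sum_j u_j\ge\lambda u$, the selected set $Y_s$ has $\gamma_s\le (u_s/u)\sum_j\gamma_j/\lambda$. Moreover $u_s/u\le 1/u+\dots+1/(u-u_s+1)$. Over all steps these fractions add up to at most $1+\ln|Y|$. □

## 4 Learning Prime Irredundant Programs from 1-Step Transitions

We call the algorithm **PLF1T**, for prime LF1T.

**Input:** A deterministic set $E$ of transitions, and a reading.
**Output:** A prime irredundant program for $E$.

For each $A\in\mathcal B$:

1. Put $Q:=\textbf{Generalize}(X_A,U_A)$.
2. Put $K:=\textbf{Prune}(X_A,U_A,Q)$.
3. Output the rule with head $A$ and body $c$ for each $c\in K$.

Sections 4.1 and 4.2 implement the two procedures by Test and Sum. Sections 4.3 and 4.4 give two implementations of these operations.

### 4.1 Generalization to Prime Rules

Write $c^{(i)}$ for the cube $c$ with its $i$th symbol replaced by $*$.

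**Generalize**$(X,U)$

1. Put $Q:=X$, viewing points as cubes.
2. For $i=1,\dots,n$, call Test on $\{c^{(i)}\mid c\in Q\}$, and replace each $c$ by $c^{(i)}$ if $c^{(i)}\subseteq U$.
3. Return $Q$ without duplicates.

**Proposition 2** *Generalize returns at most $|X|$ maximal cubes of $U$, and they cover $X$.*

*Proof* Cubes only grow, and they stay inside $U$. Suppose that a final cube $c$ has $c_i\neq *$. At step $i$ it was a cube $\tilde c\subseteq c$ with $\tilde c^{(i)}\not\subseteq U$. Since $\tilde c^{(i)}\subseteq c^{(i)}$, also $c^{(i)}\not\subseteq U$. □

### 4.2 Removing Redundant Rules

We cannot afford to list all incidences between points and cubes. Instead we set aside at most half of the cubes, chosen to cover every point that lies in many cubes. The remaining points have few incidences, which we list. This lets us decide which of the other cubes to keep, and we then continue with the cubes set aside.

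Put $r=4(n+1)$ and choose a prime $p$ with $rn<p\le 2rn$. Read $*$ as 2, and attach to each cube the polynomial $f_c(t)=\sum_{i=1}^n c_it^{i-1}$ over $\mathbb F_p$. The *buckets* of a set $Q$ of cubes are the $p^2$ sets
$$Q_{t,a}=\{c\in Q\mid f_c(t)=a\},\qquad t,a\in\mathbb F_p,$$
counted by their indices. Each cube lies in exactly $p$ buckets. Two distinct cubes share at most $n-1$ buckets, since their polynomials are distinct and have degree less than $n$.

**Prune**$(X,U,Q)$

1. Put $K:=\emptyset$.
2. If $X=\emptyset$, return $K$.
3. Let $Y$ be the set of points of $X$ lying in more than $r$ cubes of $Q$. Cover $Y$ by buckets as in Lemma 1, where a bucket $G$ covers $Y\cap\bigcup G$ at cost $|G|$. Let $W\subseteq Q$ be the union of the selected buckets, with $W=\emptyset$ if $Y=\emptyset$.
4. Put $Z:=X\setminus\bigcup W$. For each $x\in Z$, list the cubes of $Q$ that contain $x$.
5. Choose an inclusion-minimal $K'\subseteq Q\setminus W$ that covers $Z$.
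6. Put $K:=K\cup K'$, $X:=X\setminus\bigcup K'$ and $Q:=W$. Go to 2.

**Proposition 3** *Let $Q$ be a set of cubes of $U$ that covers $X$, and let $|U|,|Q|\le M\le 2^n$. Then Prune returns an inclusion-minimal subcover. It makes $n^{O(1)}$ calls of Sum on subsets of $Q$. Outside these calls it uses time $n^{O(1)}M$ and $O(nM)$ words.*

*Proof* We first prove correctness. At Step 2, the set $X$ consists of the original points not covered by $K$, and $Q$ covers $X$. This invariant holds initially. It implies that $Q\setminus W$ covers $Z$, so Step 5 is possible. It is preserved because $X\setminus\bigcup K'\subseteq X\setminus Z\subseteq\bigcup W$. Hence the output is a cover.

Each $c\in K'$ contains a point $x\in Z$ that lies in no other cube of $K'$. No cube kept earlier contains $x$, because $x\in X$. No cube kept later contains $x$, because all such cubes belong to $W$. So the cover is inclusion-minimal.

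Next we show that $|W|\le|Q|/2$. Let $x\in Y$, and fix $r$ cubes containing $x$. Let $\ell_{t,a}$ of them lie in $Q_{t,a}$. Then
$$\sum_{t,a}\ell_{t,a}=pr,\qquad \sum_{t,a}\ell_{t,a}^2\le pr+r(r-1)(n-1)\le 2pr .$$
By the Cauchy–Schwarz inequality, at least $pr/2$ buckets cover $x$. The costs of all buckets add up to $p|Q|$, and $1+\ln|Y|\le n+1$. Lemma 1 gives
$$|W|\le (n+1)\,\frac{p|Q|}{pr/2}=\frac{|Q|}2 .$$
After at most $n+1$ rounds $Q$ is empty, and then so is $X$.

It remains to implement a round. In Step 3 no bucket is selected twice, and each selection needs at most one call of Sum per bucket. The sets $Y$, $\bigcup W$ and $\bigcup K'$ need one call each.

For Step 4, call Sum twice on each bucket, once with all weights 1 and once with each cube weighted by its index in $Q$. Where the first call returns 1, the second names a cube through that point. A point $x\in Z$ is not in $Y$, so it lies in at most $r$ cubes. Any one of them shares at most $(r-1)(n-1)<p$ buckets with the others. In some bucket it is therefore the only cube through $x$, and it is found. We store each incidence once, so the lists have total length at most $rM$.

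For Step 5, start from $Q\setminus W$ and record for each point of $Z$ the number of cubes containing it. Scan the cubes once. Delete a cube if all its points in $Z$ have count at least 2, and then decrease these counts. Each remaining cube has a point of count 1. □

**Theorem 1 (Completeness and minimality of PLF1T)** *In either reading, PLF1T outputs a prime irredundant program for $E$.*

*Proof* Let $(I,J)\in E$. If $A\in J$, then $I\in X_A$, and a rule with head $A$ fires on $I$. If $A\notin J$, then $I\notin U_A$, and no such rule fires. So the output is complete. Its rules are prime by Proposition 2. By Proposition 3, each rule is the only one that derives its head $A$ on some state of $X_A$. □

**Corollary 1 (Soundness of PLF1T)** *The output $P$ is sound for $E$. In the closed reading, $T_P(I)=\emptyset$ for every unobserved state $I$.*

*Proof* Soundness follows from completeness, since $T_P$ is a function. In the closed reading an unobserved state lies in no $U_A$. □

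### 4.3 Batches on the Whole State Space

The indicator vector of a cube $c$ is $\chi_c=\chi_{c_1}\otimes\dots\otimes\chi_{c_n}$, where $\chi_0=(1,0)$, $\chi_1=(0,1)$ and $\chi_*=(1,1)$. Any one of the three symbols can be eliminated:
$$\chi_*=\chi_0+\chi_1,\qquad \chi_0=\chi_*-\chi_1,\qquad \chi_1=\chi_*-\chi_0. \tag{2}$$
For $e\in\{0,1,*\}^n$, let the *grid* $G_e$ consist of the $2^n$ cubes that differ from $e$ in every position. If $c$ agrees with $e$ in $j$ positions, then (2) writes $\chi_c$ as a signed sum of $2^j$ vectors $\chi_{c'}$ with $c'\in G_e$.

*Example 2* The cube $c=01{*}$ agrees with $e=0{*}0$ only in the first position, and $\chi_{01*}=\chi_{*1*}-\chi_{11*}$.

We now choose a few grids so that every cube has a short expansion in one of them.

**Proposition 4** *For $|Q|\le2^n$, Test and Sum can be computed deterministically in time $2^{(1+\delta)n+O(\sqrt n\log n)}$ with $O(2^n)$ words.*

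*Proof* Assume $n\ge2$. Put $b=\lceil\sqrt n\,\rceil$ and $a=\lceil\delta b\rceil$, so that $\delta b\le a\le b/2$. Say that a word of $\{0,1,*\}^b$ covers the words that agree with it in exactly $a$ positions. Every word is covered by $\binom ba2^{b-a}$ words. By Lemma 1 with unit costs and by (1), the greedy method finds a cover $C_0$ of $\{0,1,*\}^b$ with
$$|C_0|\le\frac{(1+b\ln3)\,3^b}{\binom ba2^{b-a}}\le(1+b\ln 3)(b+1)\,2^a .$$
Computing $C_0$, with a table giving a covering word for every word, takes time $2^{O(b)}$.

Put $L=\lceil n/b\rceil$. Given a cube $c$, pad it to length $Lb$, replace each block of length $b$ by its covering word, and truncate to length $n$. Call the result $e(c)$. It agrees with $c$ in at most $aL=\delta n+O(\sqrt n)$ positions. The number of possible values of $e(c)$ is at most
$$|C_0|^L\le 2^{\delta n+O(\sqrt n\log n)}.$$

Sort $Q$ by $e(c)$ and treat one value $e$ at a time. Let $\Phi_e$ be the $2^n\times2^n$ matrix with rows $\chi_{c'}$, $c'\in G_e$. It is a Kronecker product of $n$ zero-one matrices of size $2\times2$. Applying one factor at a time multiplies a vector by $\Phi_e$ or $\Phi_e^{\mathsf T}$ in $O(n2^n)$ operations [22].

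For Test, let $v$ be the indicator vector of the complement of $U$. Then $c\subseteq U$ exactly when $\langle\chi_c,v\rangle=0$. Compute $\Phi_ev$. For each $c$ with $e(c)=e$, the inner product is a signed sum of at most $2^{aL}$ of its entries.

For Sum, expand $w(c)\chi_c$ in $G_e$ for each $c$ with $e(c)=e$, and collect the coefficients in a vector $y$. Then $\Phi_e^{\mathsf T}y=\sum_{e(c)=e}w(c)\chi_c$. Add this vector to the answer.

All integers have $O(n)$ bits. The total time is $2^{O(b)}+n^{O(1)}\bigl(|C_0|^L2^n+|Q|\,2^{aL}\bigr)$. The same arrays serve for every $e$. □

### 4.4 Batches on the Observed States

When $|E|$ is much smaller than $2^n$, even one grid is too large. In the closed reading we can instead store only cubes that lie inside $U$.

For a set $S$ of points and a set $D$ of coordinates, let $S_D$ be the set of cubes contained in $S$ whose stars are exactly at $D$. By omitting the stars, we regard $S_D$ as a set of points on the remaining coordinates. Then $|S_D|\le2^{-|D|}|S|$, and $(S_D)_{D'}=S_{D\cup D'}$ for disjoint $D,D'$.

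We use the edge-isoperimetric inequality [12]: a nonempty set $S$ of points of a hypercube spans at most $\frac12|S|\log|S|$ edges.

**Lemma 2** *If $|S|\le2^\nu$ for an integer $\nu\geq 0$, then for all $j\ge0$,*
$$\sum_{|D|=j}|S_D|\le|S|\binom\nu j2^{-j}.$$

*Proof* The cases $j=0$ and $j>\nu$ are trivial. Otherwise use induction on $j$. Each $S_{\{i\}}$ has at most $2^{\nu-1}$ points, and $\sum_i|S_{\{i\}}|\le\nu|S|/2$ by the edge-isoperimetric inequality. Hence
$$j\sum_{|D|=j}|S_D|=\sum_i\ \sum_{|D'|=j-1,\ i\notin D'}|(S_{\{i\}})_{D'}|\le\frac{\nu|S|}2\binom{\nu-1}{j-1}2^{-(j-1)}=j\,|S|\binom\nu j2^{-j}.\qquad\square$$

**Proposition 5** *If $U$ is given as a list and $|U|,|Q|\le M$, then Test and Sum can be computed deterministically in time $n^{O(1)}M^{1/(1-\delta)+o(1)}$ with $n^{O(1)}M^{1+o(1)}$ words. The $o(1)$ terms depend only on $M$.*

*Proof* Assume $M\ge2$, and put
$$\mu=\lceil\log M\rceil,\qquad g=\lceil\sqrt\mu\,\rceil,\qquad d=\Bigl\lceil\frac{\delta\mu}{1-\delta}\Bigr\rceil .$$
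No cube of dimension greater than $\mu$ lies in $U$. We treat the other dimensions separately, so assume that all cubes of $Q$ have the same dimension $k\le\mu$.

*The tree.* Each node has a set $F$ of coordinates, the table $S=U_F$, and a nonempty list $Q'\subseteq Q$ of cubes that have stars on all of $F$. The root has $F=\emptyset$ and $Q'=Q$. Write $i=|F|$. The node is a leaf if $k-i<d+g$.

At an inner node, compute all nonempty tables $S_D$ with $|D|\le g$, in order of increasing $|D|$. Each entry is the union of two entries with one star fewer, so it suffices to try each coordinate on each entry already found. By Lemma 2 there are at most $(\mu+1)^g|S|$ entries.

Now apply Lemma 1 to $Q'$. A set $D$ of $g$ coordinates outside $F$ covers the cubes having stars on all of $D$, and it costs $|S_D|$. Each selected $D$ gives a child with coordinate set $F\cup D$, whose list consists of the cubes newly covered by $D$. Each cube is covered by exactly $\binom{k-i}g\le\mu^g$ sets. Keep a priority queue of the sets that cover some unassigned cube. The whole node then takes time
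$$n^{O(1)}(\mu+1)^g\,(|S|+|Q'|). \tag{3}$$

*The size of the tables.* Since $|S|\le2^{\mu-i}$ and $1+\ln|Q'|\le\mu+1$, Lemmas 1 and 2 bound the total size of the children's tables by
$$(\mu+1)\,|S|\,2^{-g}\binom{\mu-i}g\Big/\binom{k-i}g .$$
Consider a depth $\ell\ge1$ of the tree, and put $i=\ell g$. The product of these ratios telescopes, so the tables at depth $\ell$ have total size at most
$$(\mu+1)^\ell\,2^{\mu-i}\binom\mu i\Big/\binom ki .$$
The parents are not leaves, so $k\ge i+d$. Therefore
$$2^{\mu-i}\frac{\binom\mu i}{\binom ki}\le2^{\mu-i}\frac{\binom\mu i}{\binom{i+d}i}=\frac{2^{\mu-i}\binom{\mu+d}{\mu-i}}{\binom{\mu+d}d}\le\frac{3^{\mu+d}}{\binom{\mu+d}d}\le(\mu+d+1)\,2^{\mu+d}.$$
The last step is (1), which applies because $\delta(\mu+d)\le d\le(\mu+d)/2$.

The depth is at most $\sqrt\mu$, and $2^{\mu+d}=O(M^{1/(1-\delta)})$. All tables together thus have size at most $M^{1/(1-\delta)+o(1)}$. The lists at any one depth are disjoint, and $(\mu+1)^g=M^{o(1)}$. Summing (3) over all nodes gives the stated time.

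*The answers.* At a leaf, split each cube of the list into its $2^{k-i}<2^{d+g}$ disjoint pieces with stars exactly at $F$. Over all leaves there are at most $2^{\mu+d+g}$ pieces, which is within the time bound.

For Test, a cube lies in $U$ exactly when all its pieces occur in the table $U_F$.

For Sum, add the weight of each cube to the table entry of each of its pieces. Then work upwards: every entry of a child adds its weight to the $2^g$ entries of the parent that partition it. At the root, a point $x$ has received $w(c)$ exactly once for each $c\ni x$.

A depth-first traversal stores data only for the nodes on one path, which gives the memory bound. □

We can now state the improvement of [13, Theorem 3].

**Theorem 2** *Let $E$ be a deterministic set of transitions over $n$ atoms. A prime irredundant program for $E$ can be computed deterministically*

*(a) in either reading, in time $O(2.205^n)$ with $O(n2^n)$ words. For complete $E$ the time is $O(|E|^{1.141})$;*

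*(b) in the closed reading, in time $n^{O(1)}|E|^{1.164}$ with $n^{O(1)}|E|^{1+o(1)}$ words.*

*Proof* Run PLF1T, which is correct by Theorem 1. By Propositions 2 and 3, it makes $n^{O(1)}$ calls of Test and Sum, each on at most $|E|$ cubes, and it outputs at most $n|E|$ rules.

For (a), take $M=2^n$ in Proposition 3 and use Proposition 4. We have $2^{1+\delta}<2.2043$ and $2.205<2^{1.141}$.

For (b), we have $|U_A|\le|E|$. Take $M=|E|$ and use Proposition 5, noting that $1/(1-\delta)<1.1632$. □

The memory in (a) is of the order of the largest possible number of output rules. If every atom is updated by the parity of the state, then every complete program has $n2^{n-1}$ rules. The bound $O(2^n)$ on the program size in [13] should accordingly be read per head.

Applied to one head, the algorithm finds a prime irredundant DNF of a partial Boolean function from its truth table in time $O(2.205^n)$. For a total function given by its $m$ true points, it takes time $n^{O(1)}m^{1.164}$.

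## 5 Limits

### 5.1 The Open Reading

The *Orthogonal Vectors* problem (OV) asks, given $u_1,\dots,u_N,v_1,\dots,v_N\in\{0,1\}^m$, whether some $u_j$ and some $v_i$ have disjoint supports. The OV conjecture in moderate dimension states that no algorithm solves it in time $m^{O(1)}N^{2-\varepsilon}$ with $\varepsilon>0$ [1]. The next reduction explains the restriction in Theorem 2(b).

**Theorem 3** *Let $0<\varepsilon<1$. If a prime program in the open reading can always be computed in time $n^{O(1)}|E|^{2-\varepsilon}$, then OV can be solved in time $m^{O(1)}N^{2-\varepsilon/2}$.*

*Proof* Let $N\ge2$, $\ell=\lceil\log N\rceil$ and $n=2\ell+m$. Let $s_j$ be the $\ell$-bit expansion of $j-1$ followed by its complement. The words $s_j$ are distinct and have exactly $\ell$ ones. Put $x_j=(s_j,0^m)$. Let $c_j$ be the cube that fixes the ones of $s_j$ to 1, fixes the support of $u_j$ in the last $m$ coordinates to 0, and has stars elsewhere.

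Fix an atom $A$, and give each $x_j$ the successor $\{A\}$. Give the successor $\emptyset$ to two kinds of states:

1. those obtained from some $x_j$ by flipping one coordinate that $c_j$ fixes;
2. the states $(1^{2\ell},v_i)$.

A state of the first kind lies in no $c_{j'}$. Indeed, either its first part has only $\ell-1$ ones, or its first part is $s_j$ and its second part violates $c_j$. A state of the second kind has $2\ell$ ones in its first part. So neither kind includes any $x_{j'}$, and we have defined a deterministic set $E$ with $|E|\le N(n+2)$.

The state $(1^{2\ell},v_i)$ lies in $c_j$ exactly when $v_i$ is orthogonal to $u_j$. Thus $A\leftarrow c_j$ is admissible exactly when $u_j$ has no orthogonal partner.

Because of the states of the first kind, every cube of $U_A$ through $x_j$ is contained in $c_j$. A prime program must cover $x_j$, so it contains $A\leftarrow c_j$ exactly when this rule is admissible. Looking up these $N$ rules solves OV. □

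### 5.2 Learning by Resolution

A *derivation* for a head $A$ starts from the points of $X_A$. Each step adds a cube contained in the union of two earlier cubes, its *parents*. This includes naïve, ground and unrestricted propositional resolution. The derivation is *naïve* if each new cube is the disjoint union of its parents.

Every table entry in Proposition 5 is made by a naïve step, and an accepted cube can be assembled from its pieces by naïve steps. So in the closed reading, some prime irredundant program always has a naïve derivation of $n^{O(1)}|E|^{1.164}$ steps. This exponent cannot be brought down to 1.

**Theorem 4** *For all large $n$ divisible by 4, there is a complete deterministic set $E$ such that every derivation of a prime program for $E$ has at least $|E|^{1.05-o(1)}$ steps. Every naïve derivation of such a program has at least $|E|^{10/9-o(1)}$ steps.*

*Proof* Put $k=n/4$, $k'=k+\lceil\log n\rceil+2$, $d_1=\lfloor n/20\rfloor$ and $d_2=\lfloor n/9\rfloor$.

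*Construction.* Classify the points with $n/2$ ones by $\sum_i ix_i \bmod n$, as in [11], and let $C$ be a largest class. Then $|C|\ge2^n/(n(n+1))$. Exchanging a one and a zero changes the class, so distinct points of $C$ have distance at least 4.

For each $x\in C$ independently, replace a uniformly random set of $k$ zeros of $x$ by stars, and call the resulting cube $c(x)$. Independently of this, mark each point of $\{0,1\}^n$ with probability $2^{-k-1}$. A cube $c(x)$ *survives* if it contains no marked point. Let $S$ be the union of the survivors. States in $S$ get the successor $\{A\}$, and all other states get $\emptyset$.

Every prime program contains every survivor $c(x)$ as a body. To see this, consider a neighbour $y\in S$ of $x$. It has $n/2+1$ ones, since no point of $S$ has fewer than $n/2$. If $y\in c(x')$, then $x'$ is within distance 2 of $x$, so $x'=x$. Hence every cube of $S$ through $x$ lies in $c(x)$.

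*Three properties.* We claim that the following hold together with positive probability.

(i) At least $|C|/4$ cubes survive.

(ii) Every cube contained in $S$ has dimension less than $k'$.

(iii) Each cube of dimension $k'$ meets fewer than $n$ cubes $c(x)$ in dimension at least $k-d_1$. Each cube of dimension at least $k-d_2$ is contained in fewer than $n$ cubes $c(x)$.

Each $c(x)$ survives with probability at least $1/2$, so (i) has probability at least $1/3$. A cube of dimension $k'$ has no marked point with probability at most $e^{-2n}$, so (ii) fails with probability at most $3^ne^{-2n}=o(1)$.

For (iii), we count the $k$-dimensional cubes that meet a given $k'$-dimensional cube in dimension at least $k-d_1$. Such a cube is determined by its $k-j$ stars among those of the given cube, its $j\le d_1$ other stars, and its values at the remaining $k'-k+j$ stars of the given cube. The count is
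$$\sum_{j\le d_1}\binom{k'}{k-j}\binom{n-k'}j2^{k'-k+j}\le 2^{\left(\frac14H(\frac15)+\frac34H(\frac1{15})+\frac1{20}+o(1)\right)n}\le2^{0.496n}.$$
Similarly, the number of $k$-dimensional cubes containing a given cube of dimension at least $k-d_2$ is at most
$$\binom{n-k+d_2}{d_2}\le2^{\left(\frac{31}{36}H(\frac4{31})+o(1)\right)n}\le2^{0.478n}.$$
For large $n$, both numbers are below $\binom{n/2}{k}=2^{n/2-o(n)}$.

A given cube can equal $c(x)$ for only one $x$, namely its lowest point, and does so with probability at most $1/\binom{n/2}k$. Each count in (iii) is thus a sum of independent indicators, one for each $x\in C$, with total mean at most 1. It reaches $n$ with probability at most $1/n!$. So (iii) fails with probability at most $2\cdot3^n/n!=o(1)$. This proves the claim, and we fix an outcome satisfying (i)–(iii).

*Counting steps.* Take a derivation of a prime program. Put $d=d_2$ if it is naïve, and $d=d_1$ otherwise. All its cubes for the head $A$ lie in $S$. For a survivor $c$, call a cube *large* if it meets $c$ in dimension at least $k-d$. The initial points are not large.

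Let $\mathcal L(c)$ consist of $c$ and all cubes reached from it by repeatedly passing to a large parent. By induction along the derivation, $c$ is covered by those parents of members of $\mathcal L(c)$ that are not large. There are at most $2|\mathcal L(c)|$ of them, and each contains at most $2^{k-d-1}$ points of $c$. Hence $|\mathcal L(c)|\ge2^d$.

A derived cube belongs to $\mathcal L(c)$ for fewer than $n$ survivors $c$. In the general case, enlarge it to dimension $k'$ using (ii), and apply the first part of (iii). In the naïve case, all members of $\mathcal L(c)$ are contained in $c$, and the second part applies.

By (i), the derivation therefore has at least $|C|2^d/(4n)=2^{n+d}/n^{O(1)}$ steps. □

## 6 Related Work

### 6.1 Learning from Interpretation Transition

The framework, LF1T and the bound $O(4^n)$ are due to Inoue, Ribeiro and Sakama [13], who also observe redundant rules in their experiments. Ribeiro and Inoue [18] learn all prime rules, and GULA [20] extends this to multi-valued systems and other update semantics. By [6], any method that lists all prime rules needs worst-case time $|E|^{\log 3-o(1)}$ on complete inputs, where $\log 3>1.58$. PRIDE [19] is the closest LFIT algorithm to ours. It finds a sufficient set of prime rules in the open reading, in time quadratic in $|E|$ up to factors polynomial in $n$. Theorem 2(a) improves on this for complete inputs. Theorem 3 shows that the exponent 2 is optimal for arbitrary inputs in that reading, unless the OV conjecture fails.

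### 6.2 Two-Level Logic Minimization

Expanding cubes and then discarding redundant ones is the plan of Espresso [5], and Generalize is the usual greedy expansion. Quine–McCluskey implementations find all prime implicants in $O(n3^n)$ bit operations [21].

The recursion of Morreale [15] and Minato [14] produces prime irredundant covers directly. We know of no published worst-case bound for it below $3^n$, but a simple count gives one. On a truth table it has at most $\min(3^j,2^n)$ productive calls at depth $j$, each of cost $O(2^{n-j})$. This yields the exponent $2-\log_32\approx1.37$ in the table size. It is the best exponent we know how to obtain from an earlier minimization algorithm, and Theorem 2(a) lowers it to $1.141$.

### 6.3 Subcube Queries and Covering Techniques

The grids of Section 4.3 are the Kronecker bases of switching theory [10]. Eliminating the rarest symbol by (2) is a known way to answer a subcube sum with $2^{n/3}$ lookups, familiar from the problem "Snake Escaping" of the 2018 Japanese Olympiad in Informatics. It gives the exponent $4/3$ for one batch. Proposition 4 selects the basis from a covering code instead. The greedy blockwise construction of such codes is standard; see Dantsin et al. [9].

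Sharing work through a small family of subsets, as in Section 4.4, follows an idea used in set similarity search [7] and in OV algorithms [2, 16]. For example, Alman and Li [2] decide OV in time $\tilde O(N\cdot1.155^m)$. With the usual encoding of cubes in $m=2n$ coordinates, this gives an exponent above $1.4$. In Proposition 5 the subsets are weighted by the sizes of their tables. The isoperimetric inequality then makes the bound depend on $|U|$ and only polynomially on $n$.

Prune adapts two known ideas. Sampling to reduce the edge sizes of a hypergraph is used for maximal independent sets by Bercea et al. [4]. Recovering an isolated witness from a weighted sum is used for Boolean matrix products; see Alon and Naor [3].

## 7 Conclusion and Future Work

For ground programs and deterministic transitions, PLF1T has the following properties.

- Its output is complete and sound, and has no superfluous literal or rule.
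- On complete inputs it runs in time $O(|E|^{1.141})$, against $O(|E|^2)$ for LF1T.
- On arbitrary inputs in the closed reading it runs in time $n^{O(1)}|E|^{1.164}$. No method that derives a prime program by naïve resolution can have an exponent below $10/9$.

The bounds are asymptotic. Their lower-order factors are large, and we have not implemented the algorithm. A prime irredundant program also need not have the minimum number of rules.

We have not shown that either exponent is optimal. Theorem 4 does not cover methods that use subtraction, as Section 4.3 does, so time $|E|^{1+o(1)}$ remains possible for complete inputs. It is also open whether a prime irredundant program can be maintained within our bounds while transitions arrive one at a time.
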